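# Optimal Rates of Gradient Methods with Relative Inexactness for Weakly Smooth Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex minimization when the gradient is known up to a relative error $\alpha$ and is Hölder continuous with exponent $\nu$. With exact gradients the optimal rate is $N^{-(1+3\nu)/2}$, so at least $N^{-1/2}$ is available however weak the smoothness is. We show that every fixed $\alpha>0$ destroys this property. For all $\nu\in(0,1]$ and $\alpha\in(0,1)$, the exponent of the optimal dimension-free rate equals, up to absolute constant factors,
$$\frac{\ln\big(1+\nu\alpha^{-2}\ln(2/\alpha)\big)}{\ln(2/\alpha)} .$$
The lower complexity bound holds for all randomized methods, even with exact function values. The matching method is a recursive combination of accelerated and non-accelerated proximal steps. For each $\nu<1$ its exponent tends to $(1+3\nu)/2$ as $\alpha\to0$. For a general bounded modulus of continuity of the gradient, a polynomial rate is possible if and only if the modulus is Hölder.

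## 1 Introduction

Gradients that come from an inner solver, a discretization or rounding often have an error proportional to their size. Polyak [1] modelled this by
$$\|\widetilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|,\qquad 0\le\alpha<1 .$$
The basic question is how large $\alpha$ may be before the rates of the exact theory are lost, and what replaces them afterwards.

For absolute inexactness, the theory covers all degrees of smoothness at once. Devolder, Glineur and Nesterov [2] observed that a function with $\nu$-Hölder gradient is a smooth function with an inexact oracle. This led to universal methods [3] and to intermediate methods [4, 5], which trade speed for robustness. With exact gradients the accelerated methods attain the optimal rate $N^{-(1+3\nu)/2}$ [6, 7, 8], and the non-accelerated ones attain $N^{-(1+\nu)/2}$.

Work on relative inexactness has concentrated on Lipschitz gradients. Following [9, 10], Kornilov et al. [11] analysed intermediate methods with rates $N^{-p}$. They showed that acceleration survives for $\alpha\lesssim(\mu/L)^{1/2}$ on $L$-smooth $\mu$-strongly convex functions; see also [12]. Vasin, Tyurin and Gasnikov [13] extended the range to $\alpha\lesssim(\mu/L)^{1/4}$. For smooth convex functions and $\alpha\le1/2$, Tyurin et al. [14] obtained the complexity $O(\sqrt{LR^2/\varepsilon}+\alpha^2LR^2/\varepsilon)$. In the other direction, Vasin and Gasnikov [15] proved that linear-span methods have $p\le2-\frac2\pi\arcsin\alpha$. In all these results the relative error costs at most the acceleration. The second family of methods in [11] descends from the universal method [5], so one might expect the same for Hölder gradients.

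This expectation is false. Let $p^*(\nu,\alpha)$ be the exponent of the best dimension-free rate. We prove that
$$p^*(\nu,\alpha)\asymp\Psi(\nu,\alpha):=\frac{\ln\big(1+\nu\alpha^{-2}\ln(2/\alpha)\big)}{\ln(2/\alpha)} \tag{1}$$
with absolute constants. For fixed $\alpha>0$ and small $\nu$ this is of order $\nu/\alpha^2$, so even the rate of the subgradient method is out of reach. On the positive side, for fixed $\nu<1$ we show that $p^*(\nu,\alpha)\to(1+3\nu)/2$ as $\alpha\to0$. Thus a noise level that does not depend on the target accuracy permits almost full acceleration. For $\nu<1$ we know of no earlier guarantee in this model beyond the exponent $\nu$ of greedy-type methods (cf. [16]). We also know of no lower bound beyond the one for exact gradients.

**Paper organization**

Section 2 fixes the setting. Section 3 presents the Nested Intermediate Method, and Section 4 the lower bound. Section 5 combines them into (1) and treats general moduli of continuity. The Appendix (Section 7) contains the full proofs.

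## 2 Preliminaries

All norms are Euclidean. The constants $c,C>0$ and those in $O(\cdot)$ are absolute, unless a subscript shows a dependence on $\nu$ or $\alpha$.

**Assumption 1 (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and has a minimizer $x^*$ with $\|x^0-x^*\|\le R$.

**Assumption 2 (Modulus of continuity).** For a concave nondecreasing function $\omega\ge0$,
$$\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)\qquad\forall x,y .$$

**Assumption 3 (Relative noise).** At a point $x$ the oracle returns $f(x)$ and a vector $\widetilde\nabla f(x)$ with $\|\widetilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|$, where $0<\alpha<1$.

A method knows $\omega,R,\alpha$ and may be randomized. It makes $N$ queries at arbitrary points and outputs $\hat x$. Define
$$\mathcal R_N=\sup_d\ \inf_{\text{methods}}\ \sup_{f,\widetilde\nabla f}\ \mathbb E f(\hat x)-f(x^*).$$
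For $\omega(r)=Lr^\nu$ put $p^*(\nu,\alpha)=\liminf_{N\to\infty}\ln(1/\mathcal R_N)/\ln N$. By scaling, it does not depend on $L$ or $R$. Our methods never use the values $f(x)$.

The next bound is classical [7, 8]. Section 7.2 verifies it in the present unconstrained setting.

**Proposition 2.1.** *Even with exact gradients, $p^*\le(1+3\nu)/2$.*

We use the Fenchel–Young gap
$$\delta(x,g)=\sup_u\{f(x)+\langle g,u-x\rangle-f(u)\}\ge0 .$$
It vanishes for $g=\nabla f(x)$, is convex in $g$, and is finite when $g$ is a convex combination of gradients. Writing it through the conjugate function gives
$$\delta(x,g')+\delta(x',g)=\delta(x,g)+\delta(x',g')+\langle g-g',x-x'\rangle . \tag{2}$$
For a convex combination $(x,g)=\sum w_i(x_i,g_i)$, Jensen's inequality gives
$$\delta(x,g)\le\sum w_i\delta(x_i,g_i)+\sum w_i\langle g_i-g,x_i-x\rangle. \tag{3}$$

For $h>0$, the *proximal pair* of $(z,h)$ is the unique $(x,g)$ with $g=\nabla f(x)$ and $x=z-hg$. We write $g=G_h(z)$. The map $z\mapsto z-hG_h(z)$ is nonexpansive.

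## 3 Nested Intermediate Method with Relative Noise in Gradient

### 3.1 Arbitrary noise level

We begin with a baseline, a variant of the Frank–Wolfe and relaxed greedy methods [16].

**Proposition 3.1.** *Under Assumptions 1–3, $\mathcal R_N\le\Gamma R\,\omega(4\Gamma R/N)$, where $\Gamma=(1-\alpha^2)^{-1/2}$. In particular, $p^*(\nu,\alpha)\ge\nu$.*

*Proof.* With $\theta_t=2/(t+1)$, put
$$q^t=(1-\theta_t)x^{t-1}+\theta_tx^0,\qquad x^t=q^t-\theta_t\Gamma R\,\widetilde\nabla f(q^t)/\|\widetilde\nabla f(q^t)\| .$$
If the oracle returns zero, then $q^t$ is optimal and we stop. Otherwise the cosine of the angle between $\widetilde\nabla f(q^t)$ and $\nabla f(q^t)$ is at least $1/\Gamma$. Hence
$$f(x^t)\le f(q^t)-\theta_tR\|\nabla f(q^t)\|+\theta_t\Gamma R\,\omega(\theta_t\Gamma R).$$
By convexity, $f(q^t)\le(1-\theta_t)f(x^{t-1})+\theta_tf(x^*)+\theta_tR\|\nabla f(q^t)\|$. Adding the two inequalities and unrolling gives
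$$f(x^N)-f(x^*)\le\Gamma R\sum_{t=1}^N\frac{2t}{N(N+1)}\,\omega(\theta_t\Gamma R).$$
Concavity of $\omega$ finishes the proof. ∎

### 3.2 Small noise level

Each routine below receives a center $z$, a step $h$ and a guess $a$ for $G_h(z)$. It returns an approximation $(x,v)$ to the proximal pair of $(z,h)$.

A *sweep of order $p\in\{1,2\}$ and length $T$ at $(z,h)$* is a sequence of $T$ subcalls with outputs $(x_t,v_t)$. Put
$$A_t=t,\quad\Sigma_t=\sum_{s\le t}v_s\quad(p=1),\qquad\quad A_t=\tfrac{t(t+1)}2,\quad\Sigma_t=\sum_{s\le t}(t-s+1)v_s\quad(p=2).$$
The $t$-th subcall has step $h_t=h/A_t$ and center $z_t=z-h_t(\Sigma_t-v_t)$, which depends only on earlier outputs. We write $y_t=z_t-h_tv_t=z-h_t\Sigma_t$.

Fix a small absolute constant $\theta\le1/4$ with $1/\theta$ an integer. Let $S$ be the least integer with $(1-\theta)^S\le\theta^2$, and let $K_0=16S^2\theta^{-4}$. Every subcall has a *relative weight*. The *weight* $W$ of a call is the product of the relative weights on its path from the root.

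---

**Algorithm 1.** Nested Intermediate Method (NIM).

**Require:** $x^0$, $\nu\in(0,1)$, $h_0>0$, $\tau>0$, and positive integers $k,n,K$ with $\gamma:=K_0k/K\le\theta^4$.

**Ensure:** the point $\hat x$ returned by Solve$(x^0,h_0,0)$.

**Solve**$(z,h,a)$. If $W^{(1-\nu)/2}(h/h_0)^\nu\le\tau$, the call is a *leaf*: put $v=\widetilde\nabla f(z-ha)$ and return $(z-hv,v)$. Otherwise execute Zoom$(z,h,a)$.

**Fast**$_T(z,h,a)$. Run a sweep of order 2 and length $T$ at $(z,h)$. Its subcalls are Solve$(z_t,h_t,a)$, each of relative weight $1/T$. Return $(x_T,\frac1T\sum_tv_t)$.

**Zoom**$(z,h,a)$. Put $H_j=\theta h(2n)^{1-j}$.

1. *Round 0.* Put $a_0=a$. For $t=1,\dots,S$, obtain $(x_{0,t},v_{0,t})$ from Fast$_K(z-(1-\theta)ha_{t-1},\theta h,a)$ and put $a_t=(1-\theta)a_{t-1}+\theta v_{0,t}$. Then put $\bar a=a_S$ and $\bar y_0=z-h\bar a$.
2. *Rounds $j=1,\dots,k$.* Run a sweep of order 1 and length $2n$ at $(\bar y_{j-1}+H_j\bar a,H_j)$, with subcalls Fast$_K(\cdot,\cdot,\bar a)$. Then draw $t_j$ uniformly from $\{n+1,\dots,2n\}$, and let $\bar y_j$ be the point $y_{t_j}$ of this sweep.
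3. *Round $k+1$.* Make the single subcall Fast$_{K_0}(\bar y_k+H_{k+1}\bar a,H_{k+1},\bar a)$.
4. Give total relative weight $\gamma$ to round 0, $\gamma/k$ to each of the rounds $1,\dots,k$, and $1-2\gamma$ to round $k+1$. Split it equally within each round. Return the weighted mean of the outputs of all subcalls.

---

The tree of calls, the weights and the steps are fixed in advance. For $n=1$ the method is deterministic.

**Theorem 3.1.** *Let Assumptions 1–3 hold with $\omega(r)=L_0+Lr^\nu$, where $L_0\ge0$, $L>0$ and $0<\nu<1$. For every $N\ge1$ the parameters of NIM can be chosen so that it makes at most $N$ queries and*
$$\mathbb Ef(\hat x)-f(x^*)\le CL_0R+C_{\nu,\alpha}\frac{LR^{1+\nu}}{N^p}$$
*in each of the following cases.*

*(a) $\nu\le1/2$, $\alpha\le\alpha_0$ and $p=c\,\Psi(\nu,\alpha)$, where $\alpha_0>0$ is an absolute constant.*

*(b) $\alpha$ is small enough in terms of $\nu$, and $p=\dfrac{1+3\nu}2-\dfrac{C_\nu}{\ln(1/\alpha)}$. In this case the method is deterministic.*

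**Sketch of the proof.** The full proof is in Section 7.1. The vector returned by a call is the weighted mean of the oracle answers below it, so its error is the weighted mean of their errors. A constant error only adds a linear term to $f$. Hence the quality of a call depends only on the *variance* of the errors among its subcalls, which is amplified by a factor $O(K)$. By the law of total variance, these contributions from all depths sum to at most $O(K\alpha^2)$ times the mean squared oracle answer. They can therefore be absorbed when $K\approx\alpha^{-2}$, whatever the depth. The rate then follows by counting leaves. ∎

**NIM discussion**

Within one Zoom call the errors of the $k$ rounds add up in squares. This allows $k\approx\alpha^{-2}$ rounds. With $n=K$, a call with polynomially many (in $K$) subcalls reduces the step by the factor $K^{k}$. This is the source of the exponent $\nu/\alpha^2$.

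The sweeps are anchored forms, in the sense of Halpern [17], of the proximal point method and of its acceleration by Güler [18]. The error measure in the proof is of the Solodov–Svaiter type [19]. Shrinking proximal steps are used in recursive regularization [20], and the rule for leaves is that of Tunstall codes [21].

## 4 Lower Bound for Methods with Relative Noise in Gradient

**Theorem 4.1.** *For every concave nondecreasing $\omega\ge0$ and all $\alpha\in(0,1)$, $\sigma\in[0,1/2]$ and $N\ge4/\alpha$,*
$$\mathcal R_N\ge c\,\alpha^3N^{-C\sigma}\,R\;\omega\!\left(RN^{-C\alpha^{2\sigma-2}}\right).$$

**Sketch of the proof.** The full proof is in Section 7.2. The variables form $m$ blocks with geometrically increasing curvature. A query point selects a path, or a mixture of paths, in a binary tree of depth $m$. Each node has a secret random direction, which contributes to the gradient until the method moves along it. That move switches the path to the other child, so all finer blocks receive new secrets.

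The oracle conceals a secret until the rest of the path proves that enough queries have been spent on it. Using the secret then discards this work. As a result, the cost doubles with each unit by which used secrets outnumber unused ones, and many secrets stay unused. The concealed secrets form a small fraction of the gradient, so hiding them is a legal relative error. The same error hides a further term of the objective completely. ∎

**Lower bound discussion**

For $\sigma=0$ the theorem says that $N$ queries resolve the gradient only down to the scale $RN^{-C/\alpha^2}$. Its oscillation at that scale acts as an absolute error. In particular, the reduction of Hölder problems to smooth ones [2] does not carry over to relative noise. For small $\nu$, the exponent $(1+\nu)/2$ that it would predict is unattainable.

## 5 Optimal Rates

**Theorem 5.1.** *For all $\nu\in(0,1]$ and $\alpha\in(0,1)$,*
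$$c\,\Psi(\nu,\alpha)\le p^*(\nu,\alpha)\le C\,\Psi(\nu,\alpha).$$
*Moreover, $\lim_{\alpha\to0}p^*(\nu,\alpha)=(1+3\nu)/2$ for every $\nu\in(0,1)$.*

*Proof.* Put $\lambda=\ln(2/\alpha)$ and $X=\nu\lambda/\alpha^2$. Then $\Psi=\ln(1+X)/\lambda\le\min\{3,\nu/\alpha^2\}$.

If $\nu>1/2$ or $\alpha>\alpha_0$, Proposition 3.1 gives $p^*\ge\nu\ge c\Psi$. Otherwise Theorem 3.1(a) gives $p^*\ge c\Psi$.

If $\Psi>1$, Proposition 2.1 gives $p^*\le2\Psi$. If $\Psi\le1$, apply Theorem 4.1 with $\sigma=\Psi/2$ to get $p^*\le C(\Psi+\nu\alpha^{\Psi-2})$. Since $\alpha^\Psi=2^\Psi/(1+X)$,
$$\nu\alpha^{\Psi-2}\le\frac{2X}{\lambda(1+X)}\le2\Psi .$$

The limit follows from Theorem 3.1(b) and Proposition 2.1. ∎

As $\nu\to0$, the theorem gives the following regimes.

| Noise level | Order of $p^*(\nu,\alpha)$ |
|---|---|
| $\alpha^2\ge\nu\ln(1/\nu)$ | $\nu/\alpha^2$ |
| $\alpha^2=\nu$ | $\ln\ln(1/\nu)/\ln(1/\nu)$ |
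| $\alpha^2=\nu^{1+\xi}$, with $\xi\in(0,1]$ fixed | $\xi$ |

**Corollary 5.1.** *Let $\omega\le G$ be bounded, $\alpha\in(0,1)$ and $N\ge4/\alpha$. Then*
$$c\,\alpha^3R\,\omega\big(RN^{-C/\alpha^2}\big)\le\mathcal R_N\le C_\alpha R\Big[\omega\big(RN^{-c/\alpha^2}\big)+GN^{-c/\ln(2/\alpha)}\Big].$$
*Moreover, $\mathcal R_N$ decays polynomially in $N$ if and only if $\omega(r)\le Lr^\nu$ for some $L,\nu>0$ and all $r$.*

*Proof.* The lower bound is Theorem 4.1 with $\sigma=0$.

For $\alpha>\alpha_0$ the upper bound follows from Proposition 3.1 and concavity. For $\alpha\le\alpha_0$ take $\nu=\alpha^2/\ln(2/\alpha)$, so that Theorem 3.1(a) has $p=c/\ln(2/\alpha)$. Apply it to the majorant $\omega(r)\le\omega(r_0)+G(r/r_0)^\nu$ with $r_0=RN^{-p/(2\nu)}$.

If $\mathcal R_N$ decays polynomially, the lower bound and monotonicity give a Hölder bound on $\omega$ near zero. Boundedness extends it to all $r$. The converse follows from Proposition 3.1. ∎

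With exact gradients, each of these classes admits the rate $O(GR/\sqrt N)$.

## 6 Conclusions and future plans

The optimal exponent under relative noise is of order $\Psi(\nu,\alpha)$. For weakly smooth problems the admissible noise level is therefore $\nu^{1/2+o(1)}$, and without Hölder continuity no polynomial rate exists.

The exponent is determined only up to absolute factors, except in the limit $\alpha\to0$. At $\nu=1$ our bounds do not improve [14, 15]. The constants in NIM are large, the method needs $\nu,L,R,\alpha$, and the hard instances have high dimension. A practical version that adapts to these parameters, as the second method of [11] adapts to $L$, is a natural next goal.

## 7 Appendix

### 7.1 NIM missing proofs

Consider a call with input $(z,h,a)$ and output $(x,v)$. The vector $v$ is a convex combination of oracle answers. Write $v=g+b$, where $g$ is the same combination of the exact gradients, and put
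$$\mathcal E=\frac2h\delta(x,g)+\frac{\|x-z+hv\|^2}{h^2},\qquad\mathcal D=\|g-G_h(z-hb)\|^2,\qquad\mathcal I=\|v-a\|^2 .$$
If the call has subcalls with relative weights $w_i$, then $v=\sum w_iv_i$ and $b=\sum w_ib_i$. In that case put
$$V=\sum w_i\|v_i-v\|^2,\qquad B=\sum w_i\|b_i-b\|^2 .$$

A *shift by $b'$* replaces $f$ with $f+\langle b',\cdot\rangle$, every $g$ with $g+b'$, and every $b$ with $b-b'$. It changes neither the run of the method nor any of these five quantities. All random variables below take finitely many values.

**Lemma 7.1.** *Consider a sweep at $(z,h)$, and let $(x^\circ,g^\circ)$ be the proximal pair of $(z,h)$. Put $m_t=v_t-g^\circ$ for order 1, and $m_t=\sum_{s\le t}(v_s-g^\circ)$ for order 2. For arbitrary pairs $(x_t,g_t)$ with finite gaps, put $u_t=g_t-g^\circ$ and $r_t=(x_t-y_t)/h_t$. Then*
$$\frac{A_T}h\delta(x_T,g^\circ)+\sum_{t\le T}\Big[\frac{\delta(x^\circ,g_t)}h+\langle u_t,m_t\rangle\Big]\le\sum_{t\le T}\Big[\frac{\delta(x_t,g_t)}{h_t}+4\|r_t\|^2+\frac{\|u_t\|^2}4\Big].$$

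*Proof.* Put $A_0=0$ and $r_0=0$. By (2),
$$\delta(x_t,g^\circ)-\delta(x_{t-1},g^\circ)\le\delta(x_t,g_t)+\langle u_t,x_t-x_{t-1}\rangle,$$
$$\delta(x_t,g^\circ)+\delta(x^\circ,g_t)=\delta(x_t,g_t)+\langle u_t,x_t-x^\circ\rangle .$$
Add these with weights $A_{t-1}$ and $A_t-A_{t-1}\ge1$, and sum over $t$. By the definition of a sweep,
$$A_t(x_t-x^\circ)=h\Big(r_t-\sum_{s\le t}m_s\Big). \tag{4}$$
So the inner products add up to $h\sum\langle u_t,r_t-r_{t-1}-m_t\rangle$. Finally, $\sum\langle u_t,r_t-r_{t-1}\rangle\le\frac14\sum\|u_t\|^2+4\sum\|r_t\|^2$. ∎

**Lemma 7.2.** *Every call* Fast$_T$ *satisfies $T\mathcal D+\mathcal E+V\le C_1\Xi$, where $\Xi=\frac1T\sum_t\mathcal E_t+TB$ and $C_1$ is absolute.*

*Proof.* Shift so that $b=0$, and use the notation of Lemma 7.1 for the pairs $(x_t,g_t)$ of the subcalls. Put
$$U_t=\sum_{s\le t}u_s,\qquad U=\max_t\|U_t\|,\qquad\beta=\sum_t\|b_t\| .$$
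Then $\sum\mathcal E_t+\beta^2\le T\Xi$. For $T'\le T$,
$$\sum_{t\le T'}\langle u_t,m_t\rangle=\tfrac12\|U_{T'}\|^2+\tfrac12\sum_{t\le T'}\|u_t\|^2+\sum_{s\le T'}\langle b_s,U_{T'}-U_{s-1}\rangle .$$
Lemma 7.1 for the first $T'$ steps therefore gives
$$\frac{A_{T'}}h\delta(x_{T'},g^\circ)+\sum_{t\le T'}\Big[\frac{\delta(x^\circ,g_t)}h+\frac{\|u_t\|^2}4\Big]+\frac{\|U_{T'}\|^2}2\le4\sum_{t\le T}\mathcal E_t+2U\beta .$$
Take the $T'$ that attains $U$ and use $2U\beta\le U^2/4+4\beta^2$. This gives $U^2\le16T\Xi$, so the right side is at most $12T\Xi$.

Now take $T'=T$. We obtain
$$\mathcal D=\|U_T/T\|^2\le16\,\Xi/T,\qquad V\le\tfrac1T\sum\|u_t+b_t\|^2\le98\,\Xi .$$
We also obtain $\delta(x_T,g^\circ)\le12h\Xi$ and, by convexity, $\delta(x^\circ,g)\le12h\Xi$. Since $\|m_t\|\le U+\beta\le5\sqrt{T\Xi}$ and $\|r_T\|\le\sqrt{T\Xi}$, identity (4) gives $\|x_T-x^\circ\|\le10h\sqrt\Xi$. Then (2) gives $\delta(x_T,g)=O(h\Xi)$. Finally, $x_T-z+hv=x_T-x^\circ+hU_T/T$, so $\mathcal E=O(\Xi)$. ∎

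**Lemma 7.3.** *There is an absolute constant $C_2$ such that, for all small enough $\theta$, every Zoom call satisfies*
$$\mathbb E\Big[\mathcal E+V+\sum w_i\mathcal I_i\Big]\le C_2\theta\;\mathbb E\Big[\mathcal I+\sum w_i(\mathcal E_i+T_i\mathcal D_i)+KB\Big].$$
*Here $T_i\in\{K_0,K\}$ is the length of subcall $i$.*

*Proof.* The constants in $O(\cdot)$ do not depend on $\theta$. Shift so that the mean of the $b_i$ over round 0 vanishes. This shift is determined before any $t_j$ of the call is drawn.

Let $(\hat x_i,\hat g_i)$ be the proximal pair of the input $(z_i,h_i)$ of subcall $i$. Put $e_i=v_i-\hat g_i$ and $y_i=z_i-h_iv_i=\hat x_i-h_ie_i$. Nonexpansiveness gives $\|G_{h_i}(z_i-h_ib_i)+b_i-G_{h_i}(z_i)\|\le\|b_i\|$. Hence $\|e_i\|\le\sqrt{\mathcal D_i}+\|b_i\|$.

Let $Q_j$ be the mean of $\|e_i\|^2$ over round $j$, and let $Q=\sum_{j=0}^{k+1}Q_j$. We have
$$\|e_i\|^2\le2\mathcal D_i+4\|b_i-b\|^2+4\|b\|^2 ,$$
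and $\|b\|^2\le B/\gamma$ by the choice of the shift. Every round has weight at least $\gamma/k=K_0/K$. Its weight times the length of its subcalls is at least $K_0/2$. Therefore
$$Q\le\frac{16}{K_0}\Big(\sum w_iT_i\mathcal D_i+KB\Big). \tag{5}$$

Let $(x^\circ,g^\circ)$ be the proximal pair of $(z,h)$, and put
$$\varrho=\|a-g^\circ\|,\qquad\Lambda=\mathbb E[\theta^2\varrho^2+S^2\theta^{-2}Q].$$

*Round 0.* The pair $(x^\circ,g^\circ)$ is also the proximal pair of $(z-(1-\theta)hg^\circ,\theta h)$. Since $y_{0,t}=z-ha_t$, nonexpansiveness gives
$$\|a_t-g^\circ\|\le(1-\theta)\|a_{t-1}-g^\circ\|+\theta\|e_{0,t}\| .$$
Thus $\|a_t-g^\circ\|\le(1-\theta)^t\varrho+S\sqrt Q$. In particular,
$$\mathbb E\|\bar a-g^\circ\|^2\le2\theta^2\Lambda. \tag{6}$$
Also $\theta v_{0,t}=a_t-(1-\theta)a_{t-1}$, so
$$\max\big\{\|v_{0,t}-a\|,\ \|v_{0,t}-\bar a\|,\ \|y_{0,t}-\bar y_0\|/h\big\}\le3(\varrho+S\sqrt Q)/\theta. \tag{7}$$

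*Rounds $1,\dots,k+1$.* Regard the last round as a sweep of length one. Put $(\bar x_0,\bar g_0)=(x^\circ,g^\circ)$, and $(\bar x_j,\bar g_j)=(\hat x_{j,t_j},\hat g_{j,t_j})$ for $1\le j\le k$. Put $o_j=(\bar x_j-\bar y_j)/H_{j+1}$.

By (6), $\mathbb E\|o_0\|^2\le2\Lambda$. For $j\ge1$ we have $\|o_j\|\le2\|e_{j,t_j}\|$, because $t_j>n$. Since $t_j$ is drawn after the sweep, $\mathbb E\|o_j\|^2\le8\mathbb EQ_j$.

Fix a round $j$. Let $(x^\dagger,g^\dagger)$ be the proximal pair of $(\bar y_{j-1}+H_j\bar a,H_j)$, and put $u_t=\hat g_{j,t}-g^\dagger$. Apply Lemma 7.1 to the exact pairs $(\hat x_{j,t},\hat g_{j,t})$. Their gaps vanish, $r_t=e_{j,t}$, and $m_t=u_t+e_{j,t}$. Using $\langle u_t,m_t\rangle\ge\frac34\|u_t\|^2-\|e_{j,t}\|^2$, we find that
$$\zeta_{j,t}:=\|u_t\|^2+2\delta(x^\dagger,\hat g_{j,t})/H_j$$
has mean at most $10Q_j$ over $t$.

Put $\phi=\hat g_{j,t}-\bar a$ and $\phi'=\bar g_{j-1}-\bar a$. Then $x^\dagger-\bar x_{j-1}=H_j(u_t-o_{j-1}-\phi)$. By (2),
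$$\langle\phi-\phi',x^\dagger-\bar x_{j-1}\rangle\ge-\delta(x^\dagger,\hat g_{j,t}).$$
Use $2\langle\phi-\phi',\phi\rangle=\|\phi\|^2-\|\phi'\|^2+\|\phi-\phi'\|^2$ and Young's inequality to get
$$\|\hat g_{j,t}-\bar a\|^2\le\|\bar g_{j-1}-\bar a\|^2+2\|o_{j-1}\|^2+2\zeta_{j,t}.$$
We have $\mathbb E\zeta_{j,t_j}\le20\mathbb EQ_j$. Iterating over the rounds, the expected mean of the left side over $t$ is at most $6\Lambda+56\mathbb EQ$. So the mean $J_j$ of $\|v_{j,t}-\bar a\|^2$ over $t$ satisfies $\mathbb EJ_j=O(\Lambda)$, uniformly in $j$.

Next,
$$y_{j,t}-\bar y_{j-1}=-\frac{H_j}t\sum_{s\le t}(v_{j,s}-\bar a).$$
By Hardy's inequality, the root mean square of this vector over $t$ is at most $2H_j\sqrt{J_j}$. Its norm at $t=t_j>n$ obeys the same bound. Since $\sum_jH_j\le h$, Minkowski's inequality shows that the expected mean of $\|y_{j,t}-\bar y_0\|^2/h^2$ over each round is $O(\Lambda)$.

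*Conclusion.* Put $J=\sum w_i\|v_i-\bar a\|^2$ and $Y=\sum w_i\|y_i-\bar y_0\|^2/h^2$. Round 0 has weight $\gamma\le\theta^4$, so (7) and the bounds above give
$$\mathbb E\Big[J+Y+\sum w_i\mathcal I_i\Big]=O(\Lambda). \tag{8}$$
Since $\varrho\le\sqrt{\mathcal I}+\sqrt J+\|\bar a-g^\circ\|$, we get $\mathbb E\varrho^2\le3\mathbb E\mathcal I+O(\Lambda)$. For small $\theta$, this bound, (5) and $K_0=16S^2\theta^{-4}$ yield
$$\Lambda\le6\theta^2\,\mathbb E\Big[\mathcal I+\sum w_iT_i\mathcal D_i+KB\Big]. \tag{9}$$

Clearly $V\le J$. All subcalls have $h_i\le\theta h$, so
$$Y':=\sum w_i\|x_i-\bar y_0\|^2/h^2\le2Y+2\theta^2\sum w_i\mathcal E_i .$$
We have $\|x-z+hv\|/h\le\sqrt{Y'}+\sqrt J$, and (3) gives
$$\tfrac2h\delta(x,g)\le\theta\sum w_i\mathcal E_i+2J+2B+Y'.$$
Since $B\le\theta KB$, the lemma follows from (8) and (9). ∎

The Fast subcalls of a Zoom call make Solve calls of their own. Suppose that the $l$-th of these Solve calls has weight $W_l$ and step $\kappa_l$, both relative to the Zoom call. Put $\pi_l=W_l^{(1-\nu)/2}\kappa_l^\nu<1$. These numbers depend only on $\nu,k,n,K$.

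**Lemma 7.4.** *Let $\theta$ be a small enough absolute constant and let $4K\alpha^2\le\theta$. Suppose that $\sum_l\pi_l^s\le1$ for some $s>0$. Then for every $N$, with suitable $\tau$ and $h_0$, NIM makes at most $N$ queries and*
$$\mathbb Ef(\hat x)-f(x^*)=O\Big(L_0R+\frac{LR^{1+\nu}}{\min_l\pi_l}N^{-p}\Big),\qquad p=\frac1s-\frac{1-\nu}2 .$$

*Proof.* Put
$$\tau=\frac{N^{-1/s}}{\min_l\pi_l},\qquad\eta=\frac2\theta\big(L_0+LR^\nu\tau N^{(1-\nu)/2}\big),\qquad h_0=\frac R\eta .$$
Consider the numbers $W^{(1-\nu)/2}(h/h_0)^\nu$ at the leaves. Each is at least $N^{-1/s}$, and their $s$-th powers sum to at most one. Hence there are at most $N$ leaves.

Write $[X]_Z$, $[X]_F$ and $[X]_L$ for $\mathbb E\sum WX$ over the Zoom calls, the Fast calls and the leaves. Let $v^0=g^0+b^0$ and $\mathcal E^0$ refer to the root. Put
$$\Theta_Z=[\mathcal E+V]_Z+[\mathcal I]_F,\qquad\Theta_F=[T\mathcal D+\mathcal E+V]_F,\qquad\Theta=\mathbb E\|v^0\|^2+\Theta_Z+\Theta_F .$$
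The subcalls of a Fast call inherit its guess, so the mean of their $\mathcal I_t$ equals $\mathcal I+V$. The root has guess zero. Thus $[\mathcal I]_Z+[\mathcal I]_L\le\Theta$.

At a leaf $\|b\|\le2\alpha\|v\|$. The law of total variance, applied to $b$ and to $v$, gives
$$\mathbb E\|b^0\|^2+[B]_Z+[B]_F=\big[\|b\|^2\big]_L\le4\alpha^2\big(\mathbb E\|v^0\|^2+[V]_Z+[V]_F\big)\le\theta\Theta/K. \tag{10}$$

At a leaf, the output is at distance $h\sqrt{\mathcal I}$ from the query point. So $\mathcal E\le2L_0\mathcal I^{1/2}+2Lh^\nu\mathcal I^{(1+\nu)/2}$. The rule for leaves and Hölder's inequality give
$$[\mathcal E]_L\le2L_0\Theta^{1/2}+2Lh_0^\nu\tau N^{(1-\nu)/2}\Theta^{(1+\nu)/2}\le2\theta(\Theta+\eta^2).$$
Summing Lemmas 7.3 and 7.2 over the tree and using (10), we get
$$\Theta_Z\le3C_2\theta\Theta,\qquad\Theta_F\le C_1\big(\Theta_Z+[\mathcal E]_L+\theta\Theta\big).$$

At the root, $f(\hat x)-f(x^*)\le\delta(\hat x,g^0)+\langle g^0,\hat x-x^*\rangle$. Substitute
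$$\hat x-x^*=(x^0-x^*)-h_0g^0-h_0b^0+(\hat x-x^0+h_0v^0)$$
and apply Young's inequality three times. This gives
$$0\le f(\hat x)-f(x^*)\le h_0\big(\eta^2+\|b^0\|^2+\mathcal E^0-\tfrac14\|g^0\|^2\big). \tag{11}$$
Hence $\|v^0\|^2\le8\eta^2+10\|b^0\|^2+8\mathcal E^0$. Also $\mathbb E\mathcal E^0\le\Theta_Z+[\mathcal E]_L$.

Adding up, $\Theta\le O(\eta^2)+O(\theta)\Theta$, with constants independent of $\theta$. For small $\theta$ we get $\Theta=O(\eta^2)$. Then (11) gives the bound $O(R\eta)$. ∎

**Full proof of Theorem 3.1.** Take $K=\lfloor\theta/(4\alpha^2)\rfloor$. By Lemma 7.4, it remains to choose $k,n,s$ with $\sum\pi_l^s\le1$.

*(a)* Put $\lambda=\ln(2/\alpha)$ and $X=\nu\lambda/\alpha^2$, and take
$$n=K,\qquad k=\Big\lfloor\frac{\theta^4K}{K_0\sqrt{1+X}}\Big\rfloor,\qquad\epsilon=\min\Big\{\frac{k\nu}2,\frac{\ln(1/\gamma)}{6\ln K}\Big\},\qquad s=\frac{2(1-\epsilon)}{1-\nu}.$$
For small $\alpha_0$ we have $k\ge1$. Also $\gamma\le\theta^4/\sqrt{1+X}$, $\epsilon\le1/6$ and $s\ge1$. Hence $\pi_l^s\le W_l^{1-\epsilon}\kappa_l^\nu$.

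In rounds $0,\dots,k$ every $W_l$ is at least $K^{-3}$, and these weights sum to $2\gamma$. In the last round $W_l\ge1/K$ and $\kappa_l\le K^{-k}$. With $\xi=K^\epsilon$, therefore,
$$\sum\pi_l^s\le2\gamma\xi^3+(1-2\gamma)/\xi .$$
The right side is at most one exactly when $2\gamma(\xi^4-1)\le\xi-1$. This holds because $8\gamma\xi^3\le8\sqrt\gamma\le1$.

The resulting exponent is $p=\frac{(1-\nu)\epsilon}{2(1-\epsilon)}\ge\epsilon/4$. Finally $\epsilon\ge c\Psi$, because
$$k\nu\ge\frac{cX}{\lambda\sqrt{1+X}}\ge\frac{c\ln(1+X)}\lambda,\qquad\frac{\ln(1/\gamma)}{\ln K}\ge\frac{\ln(1+X)}{4\lambda}.$$

*(b)* Take $n=1$, $k=\lceil2\nu^{-1}\log_2(2K_0)\rceil$ and $s=(1+\xi)/(1+\nu)$, where $0<\xi\le(1-\nu)/4$. Then $s\ge1/2$ and $2\nu s\le1-(1-\nu)/4$.

The last round contributes at most $K_02^{-k\nu/2}\le1/2$. There are $S+2k$ other Fast calls. The $t$-th subcall of each has $W_l\le K_0k/K^2$ and $\kappa_l\le t^{-2}$. Together they contribute at most
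$$C_\nu K^{-s(1-\nu)}\sum_{t\le K}t^{-2\nu s}\le C'_\nu K^{-\xi},$$
where $C'_\nu\ge1$ does not depend on $\xi$. Choose $\xi=\ln(2C'_\nu)/\ln K$. For small $\alpha$ this choice is admissible and $\gamma\le\theta^4$. Then
$$p=\frac{1+\nu}{1+\xi}-\frac{1-\nu}2\ge\frac{1+3\nu}2-2\xi. \qquad∎$$

### 7.2 Lower bound missing proofs

The notation of this subsection is independent of Section 7.1, and $x^0=0$. We start with a form of the standard random rotation argument [22, 23].

**Lemma 7.5.** *Let $u_1,\dots,u_J$ be a uniformly random orthonormal system in $\mathbb R^D$. A randomized player makes at most $J'$ adaptive moves. A move either uncovers one $u_i$, or submits a vector $x$ and learns all the products $\langle u_i,x\rangle$. Let $\epsilon>0$ and $D\ge D_0(J,J',\epsilon)$. Then, with probability at least $1-\epsilon$, every submitted $x$ satisfies $|\langle u_i,x\rangle|\le\epsilon\|x\|$ for all $u_i$ that are still covered.*

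*Proof.* Let $P$ be the projector onto the span of the vectors submitted or uncovered so far. Let $\varrho$ be the largest $\|Pu_i\|$ over the covered vectors.

A submission adds to the span at most one new orthogonal unit vector $e$. Given the past, the law of the system is invariant under rotations that fix the span pointwise. Hence $\mathbb E\langle u_i,e\rangle^2\le1/(D-J')$. With probability $1-O(JJ'/\sqrt D)$, every submission therefore increases $\varrho^2$ by at most $D^{-1/2}$.

Uncovering $u_j$ adds the unit vector $e$ along $u_j-Pu_j$. For $i\ne j$ we have $|\langle u_i,e\rangle|\le\varrho^2/\sqrt{1-\varrho^2}$. So this move at most doubles $\varrho^2$ as long as $\varrho\le1/2$.

For large $D$ we thus have $\varrho^2\le2^{J'}J'D^{-1/2}$ throughout. ∎

**Parameters.** It suffices to prove Theorem 4.1 for $\sigma\ge1/\log_2N$. The bound at $\sigma=1/\log_2N$ implies the bound for smaller $\sigma$, with a different $c$.

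Let $k$ be the least power of two with $\sigma k^{1+2\sigma}\ge10^6\alpha^{-2}$. Then
$$k\ge10^3/\alpha,\qquad 1\le\sigma k\le4\cdot10^6\alpha^{2\sigma-2}.$$
The middle inequality holds because $k<1/\sigma$ would give $\sigma k^{1+2\sigma}<\sigma^{-2\sigma}<3$. The last one follows from the minimality of $k$ and from $k\ge1/\alpha$. Put
$$q=\lceil\log_2(kN)\rceil,\qquad m=k(\lceil3\sigma q\rceil+1),\qquad E_0=k\,16^{-\sigma q}/8 .$$
Since $N\ge4/\alpha$, we have $q=O(\ln N)$. Since $\sigma q\ge1$, we have $m=O(\alpha^{2\sigma-2}\ln N)$. Choose $\tau>0$ with $m2^m\tau^2\le\min\{1/2,\alpha^2E_0/400\}$.

For binary words $v$ of length $|v|\le m$, define the *height* by
$$\ell(\emptyset)=0,\qquad\ell(v1)=\ell(v)+1,\qquad\ell(v0)=\max\{\ell(v)-1,0\}.$$
Put $\mu_v=2^{-\sigma\ell(v)-|v|/k}$. The step from $v$ to $v1$ is an *ascent*, and its *work* is $2^{\ell(v)}$. Let $\mathrm{wk}(v)$ be the total work of the ascents in $v$. Words of length $m$ are called *full*.

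**The function.** Write $x=(x^{(0)},\dots,x^{(m-1)})$ with blocks in $\mathbb R^D$. For a small absolute constant $\rho$, let $A$ multiply block $j$ by $\rho^{-j}$, and put $y=Ax$. Let $(u_v)_{|v|=j}$ be an orthonormal system in block $j$, and put $y_v=\langle u_v,y\rangle$.

Fix a smooth function $\varphi$ such that $\varphi'$ has compact support, $0\le\varphi'\le\varphi'(0)=4$ and $|\varphi''|\le1/4$. Fix a smooth nondecreasing $\zeta$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put $\vartheta=\tau+(\pi/2-2\tau)\zeta$. Starting from $\psi_\emptyset=1$, define
$$\chi_v=\mu_v\psi_v,\qquad s_v=y_v/\chi_v,\qquad\psi_{v0}=\psi_v\cos\vartheta(s_v),\qquad\psi_{v1}=\psi_v\sin\vartheta(s_v).$$
All $\psi_v$ are positive, and $\psi_v^2$ is the sum of $\psi_w^2$ over the full words $w$ that extend $v$. Let
$$F(x)=\tfrac12\langle Ax,x\rangle+P(x),\qquad P(x)=-\sum_{|v|<m}\rho^{|v|}\chi_v^2\,\varphi(s_v).$$

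**Lemma 7.6.** *For a suitable absolute $\rho\le1/48$, we have $\frac12A\preceq\nabla^2F\preceq\frac32A$ and*
$$\nabla F(x)=y+\sum_v\gamma_vu_v,\qquad|\gamma_v|\le5\chi_v .$$
*If $s_v<2$, then $|\langle\nabla F(x),u_v\rangle|\ge\chi_v$.*

*Proof.* Let $\rho^{|v|}P_v$ be the part of $P$ that comes from the subtree of $v$. Regard it as a function of $\chi=\chi_v$ and of the coordinates $y_w$ in that subtree. Then
$$P_v=-\kappa+\rho(P_{v0}+P_{v1}),\qquad\kappa=\chi^2\varphi(y_v/\chi).$$
As functions of $(\chi,y_v)$, $\kappa$ is homogeneous of degree two, and $\chi_{v0},\chi_{v1}\le2\chi$ are homogeneous of degree one. The functions $\varphi'$ and $\vartheta'$ have compact support, and $\partial^2_{y_v}\kappa=\varphi''$. So for an absolute $C_0\ge1$ and $i=0,1$,
$$|\partial_\chi\kappa|\le C_0\chi,\qquad|d^2\kappa|\le C_0\,d\chi^2+\tfrac13dy_v^2,\qquad(d\chi_{vi})^2+\chi|d^2\chi_{vi}|\le C_0(d\chi^2+dy_v^2).$$

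Take $\rho=1/(48C_0^2)$. We prove by induction from the full words, where $P_v=0$, that
$$|\partial_\chi P_v|\le2C_0\chi,\qquad|d^2P_v|\le2C_0\,d\chi^2+\tfrac12\sum_{w\succeq v}\rho^{|w|-|v|}dy_w^2 .$$
By the chain rule, $\rho(P_{v0}+P_{v1})$ contributes at most $8\rho C_0^2\chi=\chi/6$ to each of $\partial_\chi P_v$ and $\partial_{y_v}P_v$. It contributes to $|d^2P_v|$ the terms with $w\ne v$, plus at most
$$\rho\sum_i\big[2C_0(d\chi_{vi})^2+4C_0\chi|d^2\chi_{vi}|\big]\le\tfrac16(d\chi^2+dy_v^2).$$
This closes the induction.

At the root $d\chi=0$, so $|d^2P|\le\frac12\langle A\,dx,dx\rangle$. The variable $y_v$ enters $P$ only through $\rho^{|v|}P_v$. Hence $\gamma_v=\partial_{y_v}P_v$ and $|\gamma_v+\chi_v\varphi'(s_v)|\le\chi_v/6$. The function $s-\varphi'(s)$ is increasing and is at most $-3/2$ at $s=2$. This gives the last claim. ∎

We shall use that $1-4^{-t}\ge t$ on $[0,1/2]$. It gives $\|\nabla P\|^2\le25\sum_j4^{-j/k}\le25k$. Put
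$$B=5\sqrt k,\qquad M=400B/\alpha^2,\qquad\beta=\alpha\sqrt{E_0/8}\le B.$$

Let $\bar F(x)=\min_{x'}\{F(x')+M\|x-x'\|\}$. Its conjugate is the conjugate of $F$ restricted to the ball of radius $M$. Hence $\bar F$ is convex, $\nabla\bar F$ is $\rho^{-m}$-Lipschitz, and $g=\nabla\bar F(x)$ satisfies
$$\|g\|=\min\{M,\|\nabla F(x)\|\},\qquad g=\nabla F(x-tg)\ \text{ for some }t\ge0. \tag{12}$$
Here $t=0$ if $\|\nabla F(x)\|\le M$. Define $\bar Q$ in the same way from $\frac12\langle Ax,x\rangle$.

With one more block $\xi\in\mathbb R^D$ and a unit vector $u_*$ in it, the hard function is
$$f_0(x,\xi)=\bar F(x)+\beta\sqrt{1+\|\xi-u_*\|^2}.$$
At the minimizer of $F$ we have $y=-\nabla P$, so each block of $y$ has norm at most 5. The minimizer of $f_0$ therefore has norm at most 7. Gradients of $f_0$ at points a distance $r$ apart differ by at most $4M\min\{1,\rho^{-m}r\}$.

**The oracle.** Call a query *near* if $\|y\|\le M/2$, and *far* otherwise. At a near query, a word $v$ is *active* if $\psi_v>\tau$. Prefixes of active words are active. If $v1$ is active then $s_v>1$, and if $v0$ is active then $s_v<2$.

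An active word $v$ with $|v|<m$ is *shown* if at least one of the following holds:

- $2^{\ell(v)}\le k$;
- some active extension $w$ of $v$ has $\mathrm{wk}(w)-\mathrm{wk}(v)\ge2^{\ell(v)}$.

All other words of length less than $m$ are *hidden*. The *candidate answer* is zero in the block $\xi$. In the other blocks it equals
$$y+\sum_{v\text{ shown}}\gamma_vu_v\quad\text{at a near query},\qquad\nabla\bar Q(x)\quad\text{at a far query}.$$
The oracle returns the candidate if it satisfies Assumption 3, and the exact gradient otherwise. It is thus a fixed admissible map.

**Lemma 7.7.** *The candidate answer is admissible at every far query. It is also admissible at every near query at which all active words have height at most $q$.*

*Proof. Far queries.* Put $y(t)=(I+tA)^{-1}y$. By (12), $\|\nabla\bar F(x)-y(t)\|\le B$ for some $t\ge0$, and $\nabla\bar Q(x)=y(t')$ for some $t'\ge0$. The norms of $\nabla\bar F(x)$ and $\nabla\bar Q(x)$ differ by at most $B$. So the norms of $y(t)$ and $y(t')$ differ by at most $2B$.

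In each block, $y(t)$ is a positive multiple of $y$ that decreases with $t$. Hence
$$\|y(t)-y(t')\|^2\le\big|\|y(t)\|^2-\|y(t')\|^2\big|\le6BM .$$
The error of the candidate is at most $B+\sqrt{6BM}+\beta\le5\sqrt{BM}=\alpha M/4$. On the other hand, $\|\nabla\bar F(x)\|\ge M/2-B\ge M/4$.

*Near queries.* Here $\nabla\bar F=\nabla F$. Fix an active full word $w$. Let $E(w)$ be the sum of $\mu_v^2$ over the prefixes $v$ of $w$ that are followed by the letter 0. Let $H(w)$ be the sum of $\mu_v^2$ over the hidden prefixes of $w$. We claim that
$$E(w)\ge E_0,\qquad H(w)\le\alpha^2E(w)/200. \tag{13}$$

Heights are at most $q$, so the first $q+k\le m$ letters contain at least $k/2$ zeros. Each has $\mu_v\ge2^{-2\sigma q-1}$, because $1/k\le\sigma$. This proves the first inequality.

Let $v$ be a hidden prefix of height $\ell$. Then $2^\ell>k$, and the ascents of $w$ from $v$ onwards have total work less than $2^\ell$. So the height never exceeds $\ell$ after $v$, and it returns to $\ell$ at most once. In particular, at most two hidden prefixes have any given height.

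Suppose also that $|v|+k\le m$, and consider the $k$ letters after $v$. At least $k/2$ of them are zeros. Put $\ell'=\ell-\log_2k+3$. Fewer than $k/8$ of the ascents start at height at least $\ell'$. Hence at most $\ell-\ell'+k/8\le k/4$ of the zeros start above $\ell'$. The remaining zeros, at least $k/4$ of them, contribute to $E(w)$ at least
$$\frac k4\cdot\frac{\mu_v^2}4\Big(\frac k8\Big)^{2\sigma}\ge\frac{k^{1+2\sigma}\mu_v^2}{128}. \tag{14}$$

Split the lengths $0,\dots,m-1$ into consecutive segments of size $k$. In a segment that contains hidden prefixes, let $v$ be one of least height. The segment contributes to $H(w)$ at most
$$8\mu_v^2\sum_{i\ge0}4^{-\sigma i}\le8\mu_v^2/\sigma .$$
For every segment but the last we apply (14), which uses each term of $E(w)$ at most twice. The last segment contributes at most $2\cdot64^{-\sigma q}/\sigma\le16E_0/(\sigma k^{1+2\sigma})$, because $2^q\ge k$. Altogether
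$$H(w)\le\frac{2064\,E(w)}{\sigma k^{1+2\sigma}},$$
and (13) follows from the choice of $k$.

Let $Z=\sum\psi_w^2E(w)$, summed over the active full words. The inactive full words have total mass $\sum\psi_w^2\le2^m\tau^2\le1/2$, so $Z\ge E_0/2$. By Lemma 7.6,
$$\|\nabla F(x)\|^2\ge\sum_{s_v<2}\chi_v^2\ge Z .$$
By (13),
$$\sum_{v\text{ hidden}}\chi_v^2\le\alpha^2Z/200+m2^m\tau^2\le\alpha^2Z/100 .$$
The error of the candidate is thus at most $\alpha\sqrt Z/2+\beta\le\alpha\sqrt Z$. ∎

**Full proof of Theorem 4.1.** Draw the $m$ orthonormal systems and $u_*$ independently and uniformly. First run the method against the candidate answers and the exact values.

This run can be simulated by a player in Lemma 7.5. The player submits the blocks of each query, then uncovers the vectors of the shown words, and finally submits the blocks of the output. Indeed, the shown words and the numbers $\gamma_v$ depend only on the inner products. By rotation invariance, the value of $f_0$ depends only on the inner products and on the norms of the blocks.

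Apply Lemma 7.5 to each block, regarding the other blocks as the player's randomness. For large $D$, the following event has probability at least $1/2$:

- at every near query, $|y_v|\le\tau2^{-m}$ for all words $v$ not shown at an earlier query;
- the output satisfies $|\langle u_*,\hat\xi\rangle|\le\|\hat\xi\|/2$.

Work on this event. If $v1$ is active, then $y_v>\chi_v>\tau2^{-m}$, so $v$ was shown at an earlier query. Let $t(v)$ be the index of the first query at which $v$ is active. We claim that, whenever $t(v1)$ is finite,
$$t(v1)\ge t(v)+2^{\ell(v)}/k. \tag{15}$$

Use downward induction on $|v|$. Let $t'$ be the first query at which $v$ is shown, so that $t(v)\le t'<t(v1)$. If $2^{\ell(v)}\le k$, this already gives (15). Otherwise some extension $w$ of $v$ is active at query $t'$ and has $\mathrm{wk}(w)-\mathrm{wk}(v)\ge2^{\ell(v)}$. Since $v1$ is not yet active, $w$ extends $v0$. The function $t(\cdot)$ does not decrease along $w$, and (15) applies to all ascents of $w$ after $v0$. Hence $t'\ge t(w)\ge t(v)+2^{\ell(v)}/k$, which proves (15).

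Since $2^q/k\ge N$, no ascent from height $q$ becomes active within $N$ queries. By Lemma 7.7 all candidate answers are admissible. So this run coincides with the run against the actual oracle.

The output has $\|\hat\xi-u_*\|^2\ge3/4$, so its error is at least $\beta/4$. Averaging over the random directions gives a fixed instance with expected error at least $\beta/8$.

Finally, put $r=R\rho^m/7$ and
$$f(\cdot)=\frac{R\,\omega(r)}{28M}\,f_0(7\,\cdot/R),$$
and rescale the oracle in the same way. Gradients of $f$ at points a distance $r'$ apart differ by at most $\omega(r)\min\{1,r'/r\}\le\omega(r')$. So Assumptions 1–3 hold. Since $\beta/M=\alpha^34^{-\sigma q}/16000$,
$$\mathcal R_N\ge c\,\alpha^34^{-\sigma q}R\,\omega(R\rho^m/7).$$
The bounds $q=O(\ln N)$ and $m=O(\alpha^{2\sigma-2}\ln N)$ complete the proof. ∎

**Proof of Proposition 2.1.** We use the construction of [7, 8]. Put $\tau=\frac14(N+1)^{-3/2}$ and take a uniformly random orthonormal system $u_1,\dots,u_{N+1}$. Let $f_0$ be the Moreau envelope, with parameter $\tau/4$, of the 1-Lipschitz function
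$$\max\Big\{\|x\|-2,\ \max_{i\le N+1}\big(\langle u_i,x\rangle-i\tau\big)\Big\}.$$
Its value and gradient at $x$ depend only on the pieces that are active within distance $\tau/4$ of $x$.

Uncover $u_t$ after the $t$-th query is submitted, and answer using only the pieces with $i\le t$ and the piece $\|x\|-2$. On the event of Lemma 7.5 with $\epsilon=\tau/16$ these answers are correct. Indeed, the pieces with $i>t$ are dominated near $x$ by piece $t$ if $\|x\|\le4$, and by $\|x\|-2$ otherwise.

On the same event the output has $f_0\ge-\frac12(N+1)^{-1/2}$. The minimum is at most $-(N+1)^{-1/2}$ and is attained in the ball of radius 2. The gradient of $f_0$ has norm at most one and is $4/\tau$-Lipschitz. Rescaling as above gives $\mathcal R_N\ge cRN^{-1/2}\omega(R\tau/4)$, and hence $p^*\le(1+3\nu)/2$. ∎
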